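# Fast Topographic Self-Organization on Large Random Output Layers under Correlational Learning

Claude

*Autonomous unpublished manuscript*

**Abstract** We bound the time that correlational learning takes to form a topographic mapping. Suppose that $N$ binary patterns are drawn independently with comparable probabilities, and that their closeness relation is symmetric, has bounded degree $\Delta$, and is separable with margin at least $1/N$. For large $N$, one randomly wired output layer of $N^{\Delta+O(1/\varepsilon)}$ units forms an exactly topographic mapping of every such relation in $O(N\log N)$ expected steps, from all initial weights and at every constant learning rate $\alpha\ge N^{-1+\varepsilon}$. In the worst case, no layer improves the order of this time, and every layer needs time $\exp(\Omega(N^{\varepsilon}))$ when $\alpha\le N^{-1-\varepsilon}$.

## 1. Introduction

A theory of topographic mappings should explain why an ordered mapping persists, why it arises from disorder, and why it arises in a reasonable time. For Kohonen's algorithm the first two questions were answered in dimension one [Cottrell and Fort 1987]. In higher dimensions the natural sets of ordered states are not even absorbing [Fort and Pagès 1996; Cottrell, Fort, and Pagès 1998].

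Cellular networks of the type of [Willshaw and von der Malsburg 1976] behave better. It was shown in [Sakamoto, Seki, and Kobuchi 2003] that, for arbitrary graphs as layers and any separable relation on binary patterns, the topographic mappings are exactly those which correlational learning leaves unchanged. That theorem does not say that such a mapping exists or is reached. Convergence was proved for one-dimensional layers, outside an exceptional class of weights, in [Sakamoto and Kobuchi 2000].

We use the freedom in the choice of the output graph to answer the remaining two questions. A sufficiently large random layer, wired once and without knowledge of the input, learns every symmetric separable relation of bounded degree. This includes lattices of any fixed dimension, bounded-degree triangulations of any topology, and expanders. Under the assumptions in the abstract, the time is within a constant factor of the time needed to see every pattern once. The learning rule is unchanged, and nothing is annealed. The price is a layer that is polynomially larger than the input set and is not a geometric sheet.

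Random and irregular output graphs have been tested experimentally for Kohonen's algorithm [Jiang, Berry, and Schoenauer 2007; Rougier and Detorakis 2021]. An unknown topology can also be handled by learning the lateral connections [Martinetz and Schulten 1994]. We know of no earlier polynomial bound on the ordering time for a fixed layer and general input topology. The role of layer size here resembles that of width in [Du et al. 2019].

Our starting point is the classical vertex-by-vertex embedding into a graph with an extension property [Erdős and Rényi 1963; Rado 1964]. Learning does not simply carry out this embedding. A pattern may take a unit away from another pattern, and abandoned units keep influencing later winners. Section 4 controls the abandoned units, and Section 5 shows that the takeovers end quickly. The main theorem is proved in Section 6 and the lower bounds in Section 7.

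## 2. The Model

We use the model of [Sakamoto, Seki, and Kobuchi 2003]. The input units $V_I=\{1,\dots,n\}$ and the output units $V_O=\{1,\dots,m\}$ form undirected graphs $G_I$ and $G_O$. Every unit counts as connected to itself. Put $A(i,\ell)=1$ if the output units $i,\ell$ are connected, and $A(i,\ell)=0$ otherwise.

A *pattern* is a nonempty set $X\subseteq V_I$, and $\sigma(X)$ is the set of input units connected to some unit of $X$. The input set $I$ consists of $N\ge2$ patterns. Given weights $w_{ij}(t)\in[0,1]$, the response of unit $i$ to $X$ is

$$y_t(X,i)=\frac1{|X|}\sum_{j\in X}w_{ij}(t)\in[0,1].$$

The *winner* $f_t(X)$ is the unit of least index among those with maximal response.

At step $t\ge1$ a pattern $X_t$ is presented, and we say that $i_t=f_{t-1}(X_t)$ *wins* this step. With a learning rate $\alpha\in(0,1)$ and a rule $\delta:\{0,1\}^2\to[0,1]$, the weights become

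$$w_{ij}(t)=(1-\alpha)\,w_{ij}(t-1)+\alpha\,\delta\big(\mathbf 1[j\in\sigma(X_t)],\,A(i,i_t)\big).$$

The $X_t$ are independent and identically distributed, and each pattern has positive probability. The inputs are *$\rho$-balanced* if all these probabilities lie in $[1/(\rho N),\rho/N]$.

Closeness of patterns is a reflexive and symmetric relation with indicator $R(X,Y)$. It has *degree at most $\Delta$* if each pattern is close to at most $\Delta$ others. Throughout, $\Delta\ge1$ is such a bound and $d=\Delta+1$.

**Definition 1.** A mapping $f:I\to V_O$ is *topographic* if $A(f(X),f(Y))=R(X,Y)$ for all $X,Y\in I$. The *ordering time* $\tau$ is the first $t$ at which $f_t$ is topographic.

Symmetry of $R$ is necessary for such a mapping to exist. The original definition exempts winners that are connected to every output unit. The two definitions agree when there is no such unit, as is the case in all our upper bounds.

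## 3. Separable Relations and Extendable Output Layers

Put $v_b=\delta(b,1)-\delta(b,0)$ and $\beta(X,Y)=|X\cap\sigma(Y)|/|X|$. We always make the two assumptions of [Sakamoto, Seki, and Kobuchi 2003].

- The rule is *correlational*: $v_0<0<v_1$.
- The relation is *separable* at $\gamma=v_0/(v_0-v_1)$: we have $\beta(X,Y)>\gamma$ for close pairs and $\beta(X,Y)<\gamma$ for the others.

It follows that

$$K(X,Y)=v_1\beta(X,Y)+v_0(1-\beta(X,Y))=(v_1-v_0)(\beta(X,Y)-\gamma)$$

is positive for close pairs and negative for the others. We have $|K|\le1$, and $K$ need not be symmetric. The *margin* is $\kappa=\min|K(X,Y)|$. For example, singleton patterns on any graph $G_I$ realize that graph as $R$, with margin at least $\min(v_1,-v_0)$.

Up to a term independent of $i$, the learning rule gives

$$y_t(X,i)=(1-\alpha)\,y_{t-1}(X,i)+\alpha K(X,X_t)A(i,i_t).\tag{1}$$

The following lemma is their stability argument.

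**Lemma 1.** *If $A(f_{t-1}(X),i_t)=R(X,X_t)$, then $f_t(X)=f_{t-1}(X)$. In particular $f_t(X_t)=i_t$, and $f_t=f_\tau$ for all $t\ge\tau$.*

*Proof.* The unit $f_{t-1}(X)$ maximizes both terms of (1), and it is the least maximizer of the first. ∎

**Definition 2.** $G_O$ is *$(k,M)$-extendable* if, for all disjoint $P,Q\subseteq V_O$ with $|P|\le k$ and $|P|+|Q|\le M$, some unit is connected to all of $P$ and to none of $Q$.

Let $G(m,\theta)$ be the layer in which distinct units are connected independently with probability $\theta$.

**Lemma 2.** *The following hold with probability tending to one as $N\to\infty$.*

*(a) For fixed $k,c$ and $m\ge N^{k+2}$, the layer $G(m,1/N)$ is $(k,(c+1)N)$-extendable.*

*(b) For $m\ge N^22^N$, the layer $G(m,1/2)$ is $(N,N)$-extendable.*

*Proof.* There are at most $(2m+1)^M$ pairs $(P,Q)$. For a given pair, the units outside $P\cup Q$ are suitable independently, each with probability at least $\zeta$. Here $\zeta=N^{-k}4^{-c-1}$ in (a) and $\zeta=2^{-N}$ in (b). In both cases $(2m+1)^Me^{-(m-M)\zeta}\to0$. ∎

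## 4. Settled Patterns and Stability of Their Winners

Put $\lambda=1/(1-\alpha)$. Iterating (1) gives, up to a term independent of $i$,

$$\lambda^ty_t(X,i)=y_0(X,i)+\sum_{\ell}z_t(X,\ell)A(i,\ell),\qquad z_t(X,\ell)=\sum_{s\le t:\ i_s=\ell}\alpha\lambda^sK(X,X_s).\tag{2}$$

Let $D$ be the least nonnegative integer with $\kappa\alpha\lambda^{D+1}>1$. Then

$$D\le\alpha^{-1}\ln\frac1{\kappa\alpha},\qquad\text{and}\qquad D=0\ \text{ if }\ \alpha>\frac1{1+\kappa}.\tag{3}$$

For $s>D$ we have

$$\kappa\alpha\lambda^s>\lambda^{s-D-1}=1+\sum_{1\le r<s-D}\alpha\lambda^r.\tag{4}$$

Thus a term of $z_t(X,\ell)$ from step $s$ outweighs, by more than 1, all terms from the steps before $s-D$ together.

**Definition 3.** Fix a sequence $X_1,\dots,X_T$.

- Step $t$ is *isolated* if $t>2D$ and no $X_s$ with $t-2D\le s<t$ is close to $X_t$.
- Step $t$ is *crowded* if it is not isolated, or if some $X_s$ with $t<s\le\min(t+2D,T)$ is close to $X_t$.
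- The sequence is *$c$-sparse* if each pattern is close to $X_t$ for at most $c$ crowded steps $t$.

A $c$-sparse sequence has at most $cN$ crowded steps. If $D=0$, every sequence is $0$-sparse.

**Definition 4.** Patterns $X,Y$ belong to the same *category* if $R(X,\cdot)=R(Y,\cdot)$. The sets $S_t$ of *settled* patterns start from $S_0=\emptyset$. To obtain $S_t$, delete from $S_{t-1}$ every $Y$ that has $f_{t-1}(Y)=i_t$ and is not in the category of $X_t$. Then add $X_t$ if step $t$ is isolated.

**Lemma 3.** *Let the sequence be $c$-sparse and let $G_O$ be $(\Delta+c,(c+1)N)$-extendable. For all initial weights and all $t\le T$ the following hold.*

*(a) If $t\ge1$ and $Y\in S_{t-1}$, then $A(i_t,f_{t-1}(Y))=R(X_t,Y)$.*

*(b) If $X,Y\in S_t$, then $A(f_t(X),f_t(Y))=R(X,Y)$.*

*(c) If $Y\in S_t$ and $X\in I$, then $z_t(X,f_t(Y))>1$ when $X$ is close to $Y$, and $z_t(X,f_t(Y))<-1$ otherwise.*

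*(d) If the last win of a unit $\ell$ up to time $t$ was at an isolated step $s$, then $X_s\in S_t$ and $f_t(X_s)=\ell$.*

*Proof.* We use induction on $t$. There is nothing to prove at $t=0$. Write $X=X_t$.

If $X\in S_{t-1}$, then (a) follows from (b) at time $t-1$. Suppose that $X\notin S_{t-1}$. Let $P$ and $Q$ be the sets of units $\ell$ where $z_{t-1}(X,\ell)$ is positive and negative, respectively. All these units have won before. By (d), at most $N$ of them last won at an isolated step. At most $cN$ last won at another step. Hence $|P|+|Q|\le(c+1)N$.

We claim that $|P|\le\Delta+c$. If $\ell\in P$ last won at an isolated step, then by (d) and (c) it is the winner of a settled pattern close to $X$. There are at most $\Delta$ such units.

For any other $\ell\in P$, let $r<t$ be the last step at which $\ell$ won for a pattern close to $X$. Suppose that $r$ is not crowded. Then $r$ is isolated, so it is not the last win of $\ell$. Let $r'<t$ be the next win of $\ell$. By (d) at time $r'-1$ and (a) at time $r'$,

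$$R(X_{r'},X_r)=A(\ell,\ell)=1.$$

Since $r$ is not crowded, $r'>r+2D$. The term of step $r'$ in $z_{t-1}(X,\ell)$ is negative, and by (4) it outweighs all positive terms. This contradicts $\ell\in P$. So $r$ is crowded. Different units give different steps $r$, so there are at most $c$ such units. This proves the claim.

By extendability, some unit is connected to all of $P$ and to none of $Q$. In the sum in (2) at time $t-1$, a unit $i$ falls short of this unit by the total of $|z_{t-1}(X,\ell)|$ over those $\ell$ for which its connection is different. Since $y_0\in[0,1]$, the winner falls short by at most 1. Therefore

$$z_{t-1}(X,\ell)>1\ \Rightarrow\ A(i_t,\ell)=1,\qquad z_{t-1}(X,\ell)<-1\ \Rightarrow\ A(i_t,\ell)=0.\tag{5}$$

Together with (c) at time $t-1$, this proves (a).

In either case, (a) and Lemma 1 show that step $t$ preserves the winners of $X$ and of all patterns in $S_{t-1}$. This gives (b) and (d).

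For (c), first take $Y\in S_{t-1}\cap S_t$. The values $z(\cdot,f(Y))$ change only if $f_{t-1}(Y)=i_t$. In that case $Y$ is in the category of $X$, so the new terms have the required signs.

It remains to treat $Y=X\notin S_{t-1}$ when $t$ is isolated. Suppose that $i_t$ won at a step $s\in[t-D,t)$. All terms of $z_{t-1}(X,i_t)$ from step $t-2D$ onward are negative. Applying (4) to $s$ gives $z_{t-1}(X,i_t)<-1$. This contradicts (5), because $A(i_t,i_t)=1$. So every earlier win of $i_t$ precedes step $t-D$, and (4) applied to $t$ gives (c). ∎

## 5. Categories and the Core Process

By Lemma 3(b), it suffices to settle every pattern. The set $S_t$ can lose members, and its evolution depends on the weights. We now bound it from below by a process that depends only on the inputs.

Let $\bar I$ be the set of categories. The relation $R$ passes to $\bar I$, where it has distinct rows and degree at most $\Delta$. Each category contains at most $d$ patterns.

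**Definition 5.** A set $C\subseteq\bar I$ is *reduced* if its members have distinct rows of $R$ on the columns in $C$. The categories outside $C$ are its *holes*. A hole $p$ of a reduced set $C$ is *confused* if some $\pi p\in C$ satisfies

$$R(p,a)=R(\pi p,a)\quad\text{for all }a\in C.$$

Otherwise $p$ is *novel*. Put $C^p=(C\setminus\{\pi p\})\cup\{p\}$ if $p$ is confused, and $C^p=C\cup\{p\}$ if $p$ is novel.

The category $\pi p$ is unique. Taking $a=\pi p$ shows that it is close to $p$. In both cases $C^p$ is reduced.

**Definition 6.** The *core* starts from $C_0=\emptyset$. Let $p$ be the category of $X_t$.

- If $p\in C_{t-1}$, the core is unchanged.
- If $p$ is a hole and $t$ is isolated, then $C_t=C_{t-1}^{\,p}$.
- If $p$ is novel and $t$ is not isolated, the core is unchanged.
- If $p$ is confused and $t$ is not isolated, delete $\pi p$. Some pairs of members may now have equal rows on the remaining set. From each such pair, delete the member close to $\pi p$.

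The last operation deletes at most $d$ categories. It leaves a reduced set: classes of equal rows have size at most two, and by symmetry deleting a duplicate row deletes only a duplicate column.

**Lemma 4.** *Under the hypotheses of Lemma 3, each category in $C_t$ contains a pattern of $S_t$. If $C_{t-1}=\bar I$, then $C_t=\bar I$ and $S_{t-1}\subseteq S_t$.*

*Proof.* We use induction. Suppose that step $t$ deletes a settled pattern $Y$ of a category $b\in C_{t-1}$. Let $p\neq b$ be the category of $X_t$. For each $a\in C_{t-1}$ choose $Z\in S_{t-1}$ in $a$. By Lemma 3(a) and (b),

$$R(p,a)=A(i_t,f_{t-1}(Z))=A(f_{t-1}(Y),f_{t-1}(Z))=R(b,a).$$

Since $C_{t-1}$ is reduced, $p$ is a hole and $b=\pi p$. Hence $b\notin C_t$. In particular, no deletion occurs when there are no holes. A category enters the core only at an isolated step, and then $X_t\in S_t$. ∎

Exchanging $p$ with $\pi p$ does not reduce the number of holes. To measure progress during such exchanges, define the *level* of a hole by

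$$x_C(q)=\sum_{a\in\bar I}R(q,a)+\sum_{a\in C}R(q,a)\ \le\ 2d.$$

For any $C\subseteq\bar I$, put

$$\Psi(C)=\sum_{q\notin C}\big(B-\varphi(x_C(q))\big).$$

We use two choices of $\varphi$ and $B$.

(I) For $\rho$-balanced inputs, take $\omega=\rho^2d^3$, $\varphi(x)=(\omega+2)^x$ and $B=(\omega+2)^{2d+1}$.

(II) If the inputs are uniform and each category is a single pattern, take $\rho=1$, $\varphi(x)=x^2$ and $B=8d^3$.

In both cases each term of $\Psi$ lies in $[B/2,B]$. Let $\mu(p)$ be the probability of category $p$. Then $1/(\rho N)\le\mu(p)\le\bar\mu$, where $\bar\mu=\rho d/N$. Put $\eta=1/(\rho BN)$.

**Lemma 5.** *In both cases, every reduced set $C$ satisfies*

$$\sum_{p\notin C}\mu(p)\big(\Psi(C^p)-\Psi(C)\big)\le-\eta\,\Psi(C).$$

*Proof.* Fix a hole $q$, put $x=x_C(q)$, and follow its term under the move $C\to C^p$. If $p\ne q$, its level changes by

$$\xi(p,q)=\begin{cases}R(p,q)&\text{if $p$ is novel,}\\ R(p,q)-R(\pi p,q)&\text{if $p$ is confused.}\end{cases}$$

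A negative value equals $-1$, and requires $\pi p$ to be close to both $p$ and $q$. So it occurs for at most $\Delta^2$ holes $p\ne q$.

If $p=q$ is novel, the term disappears. If $p=q$ is confused, it becomes the term of the new hole $\pi q$. The second sum in the level is then unchanged. Since $q$ and $\pi q$ have equal rows on $C\cup\{q\}$, the level changes by

$$\xi(q,q)=\sum_{p\notin C,\ p\ne q}\big(R(p,\pi q)-R(p,q)\big).$$

Suppose that $q$ is confused. For each confused $p$, symmetry gives $R(\pi p,q)=R(\pi p,\pi q)=R(p,\pi q)$. The contributions of the confused holes therefore cancel:

$$\sum_{p\notin C}\xi(p,q)=\sum_{p\text{ novel}}R(p,\pi q)\ \ge\ 0.\tag{6}$$

Moreover, the $\xi(p,q)$ are not all zero. Indeed, $q$ and $\pi q$ are different categories, so some $p$ has $R(p,q)\ne R(p,\pi q)$. This $p$ is a hole other than $q$. If it is confused, then $\xi(p,q)\ne0$. If it is novel, then either $\xi(p,q)=1$ or the sum (6) is positive. By (6), some $\xi(p,q)$ is therefore at least 1.

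It suffices to show that each term of $\Psi$ has expected decrease at least $1/(\rho N)$.

*Case (I).* At most $\Delta^2+1\le d^2$ moves have $\xi(p,q)<0$. Their total probability is at most $\omega/(\rho N)$, and each raises the term by at most $\varphi(x)$. If $q$ is confused, some move lowers the term by at least $(\omega+1)\varphi(x)$. If $q$ is novel, the move $p=q$ lowers it by $B-\varphi(x)\ge(\omega+1)\varphi(x)$. The expected decrease is thus at least $\varphi(x)/(\rho N)\ge1/(\rho N)$.

*Case (II).* Each move has probability $1/N$. If $q$ is confused, the decreases sum to $\sum_p\big(2x\,\xi(p,q)+\xi(p,q)^2\big)\ge1$, by (6). If $q$ is novel, they sum to at least $B-x^2-2x\Delta^2\ge8d^3-4d(d+\Delta^2)\ge4d^3$. ∎

**Lemma 6.** *If $D=0$, then $\Pr(C_t\ne\bar I)\le2Ne^{-\eta t}$. If $D\le N/(32\rho^3d^5B)$, then*

$$\Pr(C_t\ne\bar I)\le2Ne^{-\eta(t-2D)/2}.$$

*Proof.* Let $h_t$ be the number of holes of $C_t$, and let $\psi_t=\mathbb E\,\Psi(C_t)$. Then $\psi_t\le BN$ and $\Pr(C_t\neq\bar I)\le\mathbb Eh_t\le2\psi_t/B$. If $D=0$, every step is isolated, and Lemma 5 gives the first assertion.

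In general, let $t>2D$. Let $g_t$ count the holes of $C_{t-1}$ that are close to one of $X_{t-2D},\dots,X_{t-1}$. These are exactly the holes whose presentation at step $t$ would not be isolated.

For each such hole there is a step $s\in[t-2D,t)$ such that either it was a hole of $C_{s-1}$ close to $X_s$, or it left the core at step $s$. Given the inputs before $s$, each of these two kinds has expected number at most $d\bar\mu h_{s-1}$. Hence

$$\mathbb Eg_t\le\frac{4d\bar\mu}{B}\sum_{s=t-2D}^{t-1}\psi_{s-1}.$$

When such a hole $p$ is presented, $C_t$ differs from $C_{t-1}^{\,p}$ in at most $d$ categories. Changing the membership of one category alters at most $d$ terms of $\Psi$, each by at most $B$. So $\Psi(C_t)\le\Psi(C_{t-1}^{\,p})+d^2B$. By Lemma 5,

$$\psi_t\le(1-\eta)\psi_{t-1}+d^2B\bar\mu\,\mathbb Eg_t\le(1-\eta)\psi_{t-1}+\frac{4\rho^2d^5}{N^2}\sum_{s=t-2D}^{t-1}\psi_{s-1}.$$

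Put $r=1-\eta/2$, so that $r^{2D}\ge1-D\eta\ge1/2$. We claim that $\psi_t\le BNr^{t-2D}$. This is clear for $t\le2D$. For larger $t$, induction and the bound on $D$ give

$$\psi_t\le BNr^{t-1-2D}\Big(1-\eta+\frac{16\rho^2d^5D}{N^2}\Big)\le BNr^{t-2D}.$$

The second assertion follows. ∎

## 6. Ordering Time on Extendable Layers

We can now prove the main theorem.

**Theorem 7.** *Fix $\Delta$, $\rho\ge1$ and $\varepsilon\in(0,1)$, and put $c=\lfloor6/\varepsilon\rfloor$. There are constants $L=L(\Delta,\rho)$ and $N_0=N_0(\Delta,\rho,\varepsilon)$ with the following property. Suppose that $N\ge N_0$ and that*

- *$\delta$ is correlational;*
- *$R$ is symmetric, has degree at most $\Delta$, and is separable with margin $\kappa\ge1/N$;*
- *the inputs are $\rho$-balanced and $N^{-1+\varepsilon}\le\alpha<1$;*
- *$G_O$ is $(\Delta+c,(c+1)N)$-extendable.*

*Then, for all initial weights and all integers $j\ge1$,*

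$$\Pr(\tau>jLN\ln N)\le N^{-j}.$$

*In particular $\mathbb E\tau\le2LN\ln N$. The winner function never changes after time $\tau$.*

*Proof.* Use case (I), and put $T_1=\lceil8\rho BN\ln N\rceil$ and $T=2T_1$. By (3), $D\le2N^{1-\varepsilon}\ln N$. We show that three events are likely.

1) *The sequence $X_1,\dots,X_T$ is $c$-sparse.* Fix a pattern $X$. Call a step a *visit* if its pattern is close to some pattern close to $X$. Each step is a visit with probability at most $\rho d^2/N$. The gaps between successive visits, starting from time 0, are independent. Call a gap *short* if its length is at most $2D$. This has probability at most $2D\rho d^2/N$.

A crowded step whose pattern is close to $X$ is an endpoint of a short gap inside $[0,T]$. If there are more than $c$ such steps, there are at least $\lceil3/\varepsilon\rceil$ such gaps. The number of visits up to $T$ is binomial with mean $O(\ln N)$, so it exceeds $\ln^2N$ with probability $O(N^{-3})$. The probability of failure at $X$ is therefore at most

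$$O(N^{-3})+\Big(\frac{2D\rho d^2\ln^2N}{N}\Big)^{\lceil3/\varepsilon\rceil}\le N^{-3+o(1)}.$$

Summing over $X$ gives at most $N^{-2+o(1)}$.

2) *$C_{T_1}=\bar I$.* Since $D=o(N)$, Lemma 6 applies. The probability of failure is $O(N^{-3})$.

3) *Every pattern occurs more than $c$ times in $(T_1,T]$.* Each count is binomial with mean at least $8B\ln N$. By Chernoff's bound, the total probability of failure is at most $N^{1-B}$ for large $N$.

For large $N$, all three events hold with probability at least $1-1/N$. By 1) and 3), each pattern is then presented at an isolated step in $(T_1,T]$, and so becomes settled. By 2) and Lemma 4, it stays settled up to time $T$. Thus $S_T=I$, and $f_T$ is topographic by Lemma 3(b).

This bound is uniform in the initial weights. Applying it to successive blocks of $T$ steps gives $\Pr(\tau>jT)\le N^{-j}$, and we may take $L=17\rho B$. The last assertion is Lemma 1. ∎

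Lemma 2(a) now gives the result announced in the abstract.

**Corollary.** *Fix $\Delta,\rho,\varepsilon$, and let $G_O=G(m,1/N)$ with $m\ge N^{\Delta+2+\lfloor6/\varepsilon\rfloor}$. With probability tending to one, this single layer satisfies the conclusion of Theorem 7 simultaneously for all initial weights and all input layers, input sets, relations, rules, distributions and rates allowed there.*

The same lemmas also cover arbitrary learning rates and unbounded degrees.

**Theorem 8.** *Let $N$ and $\Delta$ be arbitrary. Let $\delta$ be correlational, let $R$ be symmetric and separable of degree at most $\Delta$, and let $G_O$ be $(\Delta,N)$-extendable. The following hold for all initial weights.*

*(a) For every $\alpha\in(0,1)$ and every input distribution of full support, $\tau$ is finite almost surely.*

*(b) If $\alpha>1/(1+\kappa)$, the inputs are uniform, and each category is a single pattern, then for all integers $j\ge1$,*

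$$\Pr\big(\tau>j\lceil24(\Delta+1)^3N\ln N\rceil\big)\le N^{-j}.$$

*Proof.* If $\alpha>1/(1+\kappa)$, then $D=0$, and Lemmas 3 and 4 apply to every sequence with $c=0$.

For (b), a full core means that every pattern is settled. In case (II), Lemma 6 bounds the probability of failure in one block by $2N^{-2}\le1/N$. We iterate as before.

For (a), first let $\alpha>1/(1+\kappa)$. By Lemma 6 in case (I), some finite word of patterns fills the core. Append a list of all patterns to it. The core does not depend on the weights, so by Lemmas 3 and 4 this word produces a topographic mapping from every weight matrix.

For general $\alpha$, Lemma 1 shows that $r$ consecutive presentations of one pattern act as one step of rate $1-(1-\alpha)^r$. Choose $r$ so that this rate exceeds $1/(1+\kappa)$, and repeat each letter of the word $r$ times. Almost surely the resulting word occurs in the input sequence. ∎

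This last step, waiting for a favourable input sequence, follows [Cottrell and Fort 1987]. By Lemma 2(b), one layer of $N^22^N$ units satisfies the hypothesis of Theorem 8 for all degrees at once when $N$ is large.

## 7. Lower Bounds on Time, Learning Rate and Layer Size

In this section $\delta$ is any fixed correlational rule and the inputs are uniform. We first show that no layer improves the order $N\log N$.

**Theorem 9.** *Fix $\Delta$. Let the patterns be the singletons of a graph $G_I$ of degree at most $\Delta$, and let all initial weights be equal. For any output layers and learning rates,*

$$\Pr\Big(\tau\le\frac{N\ln N}{2d}\Big)\to0\qquad(N\to\infty).$$

*Proof.* Choose greedily at least $N/d^2$ patterns with pairwise disjoint neighborhoods. Up to time $t=\lfloor N\ln N/(2d)\rfloor$, each neighborhood receives no input with probability at least $(1-d/N)^t=N^{-1/2-o(1)}$. These events are pairwise negatively correlated. By Chebyshev's inequality, at least two of them occur with probability tending to one.

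The two corresponding patterns then have identical responses, and hence the same winner. They are not close, so $f_t$ is not topographic. By Lemma 1, $\tau>t$. ∎

Next we show that slow learning has long-lived traps on every layer.

**Theorem 10.** *Let $R$ be given by a connected bipartite graph with a perfect matching and $N\ge4$ vertices, such as a square lattice of even side. There is a separable realization of $R$, with margin bounded below by a positive constant depending only on $\delta$, with the following property. For every output layer there are initial weights such that, for all $\alpha$ and $t$,*

$$\Pr(\tau\le t)\le tN^2\exp\Big(-\frac{\nu^2}{20\,\alpha N}\Big),$$

*where $\nu>0$ depends only on $\delta$.*

*Proof.* Choose a rational $b$ with $\gamma<b<\min(1,2\gamma)$. Let the patterns be disjoint blocks of equal size, and mark a fraction $b$ of each block. Connect two distinct input units exactly when both are marked and they lie in different, close blocks. Then $\beta(X,Y)$ is 1 for $X=Y$, is $b$ for the other close pairs, and is 0 otherwise.

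For a matching edge $e=\{Y,Y'\}$, put $\bar K(X,e)=K(X,Y)+K(X,Y')$. The graph has no triangle. Hence $\bar K(X,e)\ge\nu$ for $X\in e$ and $\bar K(X,e)\le-\nu$ for $X\notin e$, where

$$\nu=(v_1-v_0)\min(1+b-2\gamma,\ 2\gamma-b)\in(0,1).$$

If the layer admits no topographic mapping, then $\tau=\infty$. Otherwise the image of one side of the bipartition provides $N/2$ pairwise unconnected units. Label them $\ell_e$, one for each matching edge, and put $g(X)=\ell_e$ for $X\in e$. The mapping $g$ is not topographic, since it fails on every edge outside the matching. For $j\in X$, set $w_{ij}(0)=\mathbf 1[i=g(X)]$.

If $f_s=g$ for all $s<t$, then up to a term independent of $i$,

$$y_t(X,i)=(1-\alpha)^t\,\mathbf 1[i=g(X)]+\sum_eZ_t(X,e)A(i,\ell_e),$$

where

$$Z_t(X,e)=\sum_{s\le t}\alpha(1-\alpha)^{t-s}K(X,X_s)\,\mathbf 1[X_s\in e].$$

The variable $Z_t(X,e)$ is a sum of independent terms, each within $2\alpha$ of its mean. Its mean is $(1-(1-\alpha)^t)\bar K(X,e)/N$, and its variance is at most $2\alpha/N$. By Bernstein's inequality, it deviates from its mean by $\nu/(2N)$ or more with probability at most $2\exp(-\nu^2/(20\alpha N))$.

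Suppose that no such deviation occurs at time $t$. In the sum over $e$, a unit can exceed $g(X)$ by at most the total of those $|Z_t(X,e)|$ for which $Z_t(X,e)$ and $\bar K(X,e)$ have opposite signs. This total is always at most $\nu/4<1/2$, and it is zero if $(1-\alpha)^t\le1/2$. In either case it is less than $(1-\alpha)^t$, so $f_t=g$. A union bound over the steps and the $N^2/2$ pairs $(X,e)$ completes the proof. ∎

For these lattice inputs on the layer of the Corollary, the worst-case ordering time is thus $O(N\log N)$ when $\alpha\ge N^{-1+\varepsilon}$ and $\exp(\Omega(N^\varepsilon))$ when $\alpha\le N^{-1-\varepsilon}$.

Finally we consider size. A topographic mapping determines $R$. So if a layer admits one for every relation of degree at most $\Delta$, then $m^N$ is at least the number of these relations. For fixed $\Delta\ge2$ this gives $m=\Omega(N^{\Delta/2})$ [Butler 2009], and this order suffices for the existence of the mappings [Alon and Nenadov 2016]. Fast learning on a random layer needs nearly twice this exponent when $\Delta$ is large. The proof uses an exposure argument of the kind used for subgraph queries [Conlon et al. 2018; Feige et al. 2018].

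**Theorem 11.** *Fix an even $\Delta$, an integer $1\le k<\Delta$, and a number $a$ with*

$$1<a<a^*=\frac{(\Delta-k)(\Delta-k+1)}{2(\Delta+2)}.$$

*Let $R$ be a disjoint union of complete graphs on $\Delta+2$ vertices, each with a perfect matching removed, in any separable realization. Let $G_O=G(m,\theta)$ with $m\le N^k$ and any $\theta$. If the initial weights and the learning rate do not depend on the wiring, then $\Pr(\tau\le N^a)\to0$, where the probability is over the wiring and the inputs.*

*Proof.* A topographic mapping needs $s=N/(\Delta+2)$ pairwise unconnected units. If $\theta\ge(\ln N)^2/N$, such units exist with probability at most $m^s(1-\theta)^{s(s-1)/2}\to0$. So assume that $\theta<(\ln N)^2/N$.

With probability tending to one, every pattern occurs in $(N^a,2N^a]$. Fix such an input sequence. If $\tau\le N^a$, then $f_\tau$ is injective, because the rows of $R$ are distinct. By Lemma 1, each unit $f_\tau(X)$ wins for the first time at some step $t(X)\le2N^a$, and these steps are distinct.

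Fix one of the at most $(2N^a)^N$ possible functions $t(\cdot)$. Let $b(X)$ count the patterns $Y$ close to $X$ with $t(Y)<t(X)$, and put $J=\{X:b(X)>k\}$. Fix also the distinct units $f_\tau(X)$ for $X\in J$. There are at most $N^{k|J|}$ choices.

Reveal the connections of a unit when it first wins. Each winner is determined by the connections revealed earlier. At step $t(Y)$, the new winner must be connected to the prescribed unit of each $X\in J$ that is close to $Y$ and has $t(X)>t(Y)$. Those units must not have won yet, so these connections are still unrevealed. Hence the fixed choices are realized with probability at most $\theta^{\sum_{X\in J}b(X)}$.

In each component of $R$, the $j$-th pattern in the order of $t(\cdot)$ has $b(X)\ge j-2$. Therefore $\sum_{X\in J}(b(X)-k)\ge a^*N$. Summing over all choices, the probability is at most

$$(2N^a)^N(\ln N)^{2\Delta N}N^{-a^*N}\to0.\qquad∎$$

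If $k\le\Delta-3\sqrt\Delta$, then $a^*>2$. So a random layer needs size exponent at least $\Delta-O(\sqrt\Delta)$ even for quadratic time, while $\Delta+O(1/\varepsilon)$ suffices for time $O(N\log N)$.

## 8. Concluding Remarks

We have studied the formation of topographic mappings under the unmodified correlational rule, for symmetric separable relations and independent inputs. We obtained the following.

1) On an extendable layer, a topographic mapping forms almost surely from all initial weights and at every constant learning rate.

2) For bounded degree, balanced inputs, margin at least $1/N$ and $\alpha\ge N^{-1+\varepsilon}$, one random layer of polynomial size orders every relation in $O(N\log N)$ expected steps.

3) In the worst case, neither the order of this time nor the exponent $-1$ of the learning rate can be improved by any layer. Among the random layers $G(m,\theta)$, the size exponent is optimal to leading order in $\Delta$ for fixed $\varepsilon$.

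The proof also describes the categorization. Once the core is full, every category has a settled representative, and categories no longer take units from one another.

Our upper bounds do not apply to lattice output layers. We also leave open the ordering time in the window $\alpha=N^{-1+o(1)}$, and whether a designed layer with about $N^{\Delta/2}$ units can learn quickly.
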